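# The minimum risk threshold determines the distribution of the wavelet coefficient magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the inverse problem for the minimum risk soft threshold in Gaussian noise. As a function of the noise level, this threshold determines the distribution of the magnitudes of the noise-free coefficients, through an explicit formula and without smoothness or moment assumptions. The value of the minimum risk also determines this distribution. The threshold is proportional to the noise variance if and only if the magnitudes are those of a logistic variable. If the threshold, or the minimum risk, is known only at the variances $\sigma^2/n$, with $n$ in a regular set of integers, then it determines every distribution if and only if $\sum 1/n=\infty$. The proofs start from the fact that the risk satisfies the heat equation.

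**Keywords:** Wavelet, soft thresholding, risk, inverse problem, heat equation, Müntz condition.

**AMS(MOS) Classification:** 62G08, 62E10, 35K05, 35R30, 30B60

## 1 Introduction

Soft thresholding reduces noise by shrinking wavelet coefficients towards zero. It has a single parameter, whose best value depends on the signal. Jansen and Bultheel [8] studied how this minimum risk threshold grows with the number of samples, and their formula contains the Lipschitz exponent of the signal. So the threshold retains some information about the noise-free coefficients. This paper asks how much it retains.

After an orthogonal wavelet transform, the model is
$$\boldsymbol w=\boldsymbol v+\boldsymbol\omega ,$$
where the components of $\boldsymbol\omega$ are normal with mean zero and variance $t=\sigma^2$. The risk does not depend on the signs or the order of the $v_i$. The most we can hope to recover is therefore the distribution of the magnitudes $|v_i|$. We show that the threshold, as a function of $t$, gives all of it.

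Section 2 derives a heat equation for the risk. Section 3 gives the inversion formula and characterizes the logistic distribution. Section 4 proves that the value of the minimum is as informative as its location. Section 5 contains the main result. It treats a discrete sequence of noise levels tending to zero, where analytic continuation no longer suffices, and finds a sharp condition of Müntz type.

Earlier work concerns the forward problem. The risk is known to have at most one stationary point [10, Lemma 3.1], and the threshold has been analyzed for large samples [8] and for heavy noise [7]. We know of no work on the inverse problem, but two other inverse problems are close to it. Guo, Wu, Shamai and Verdú [6] conjectured that the risk of the posterior mean, as a function of the noise level, determines the prior up to translation and reflection. A counterexample appeared recently [12]. Section 4 shows that the corresponding statement for soft thresholding is true.

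Allen and Kon [1] recover an exponentially decaying function, up to a factor, from the zeros of its Mexican hat transform, which are zeros of a solution of the heat equation. They need scales with a positive or infinite limit point. They show that uniqueness fails for algebraic decay, and for scales that tend to zero. Our class of solutions is different, and it allows both arbitrary tails and scales that tend to zero.

## 2 Risk function and minimum risk threshold

### 2.1 Definitions

Let $Z$ be standard normal, and let $\phi_t$ and $\Phi_t$ be the density and distribution function of $\sqrt t Z$. Soft thresholding at $x\ge0$ is $\eta_x(w)=\operatorname{sign}(w)(|w|-x)_+$. One coefficient contributes
$$r(v,x,t)=\mathrm E\big(\eta_x(v+\sqrt tZ)-v\big)^2\le 2(x^2+t).$$

Let $V\geq 0$ be a random magnitude with distribution function $F$. The *risk* is
$$R(x,t)=\mathrm E\,r(V,x,t).$$
For a fixed signal, $F$ is the empirical distribution of the $|v_i|$, and $R$ is the expected mean squared error. We allow every $F$ with $F(0)<1$, so priors are included and only the zero signal is excluded.

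The function
$$L(s)=\mathrm E\,e^{-sV^2/2}=s\int_0^\infty yF(y)e^{-sy^2/2}\,dy,\qquad \operatorname{Re}s>0, \tag{1}$$
is the Laplace transform of $V^2/2$, so it determines $F$. Letter subscripts on functions of several variables denote partial derivatives. The subscripts $1,2$ refer to two distributions $F_1,F_2$.

### 2.2 The heat equation

We start from Lemma 3 of [8]:
$$r_x=2x\,[1+\Phi_t(-v-x)-\Phi_t(x-v)]-2t\,[\phi_t(x+v)+\phi_t(x-v)]. \tag{2}$$
Define
$$U(x,t)=\int_{\mathbb R}|y|F(|y|)\phi_t(x-y)\,dy=\sqrt{\frac2{\pi t}}\,e^{-x^2/2t}\int_0^\infty yF(y)\cosh\frac{xy}t\;e^{-y^2/2t}\,dy, \tag{3}$$
and the odd function $W(y)=2\int_0^y|q|F(|q|)\,dq$.

**Lemma 1** *For $x\ge0$,*
$$R_x=2(x-U),\qquad R(x,t)=t+x^2-\int_{\mathbb R}W(y)\phi_t(x-y)\,dy. \tag{4}$$
*In particular, $R_t=\tfrac12R_{xx}$ and $R(0,t)=t$.*

**Proof:** From $y\phi_t(y)=-t\phi_t'(y)$ we get
$$\int_{|y|\ge v}|y|\phi_t(x-y)\,dy=x[\Phi_t(x-v)-\Phi_t(-v-x)]+t[\phi_t(x+v)+\phi_t(x-v)].$$
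Insert this in (2) and average over $V$ to obtain the first identity. The two sides of the second identity then have the same derivative in $x$, and both equal $t$ at $x=0$. Its right-hand side solves the heat equation. □

The initial value is $x^2-W(x)=\mathrm E\min(V^2,x^2)$, the ideal risk of Donoho and Johnstone [4]. From here on, (4) defines $R$ for negative $x$ too.

**Lemma 2** *$U$ is positive and even in $x$, and $0\le U_x\le\sqrt{1+x^2/t}$ for $x\ge0$.*

**Proof:** The first two properties follow from (3). For $x\geq0$, partial integration gives
$$U_x=\int_0^\infty[\phi_t(x-y)-\phi_t(x+y)]\,d(yF(y))\ge0.$$
Differentiating the kernel instead gives $|U_x|\le t^{-1/2}\,\mathrm E\,|Z|\,|x+\sqrt tZ|$. Now apply the Cauchy–Schwarz inequality. □

The uniqueness in the next lemma is known [10]. We include a proof because we also need the zero to be simple.

**Lemma 3** *$R_x(\cdot,t)$ has exactly one real zero $\lambda(t)$. It is positive and simple, and it minimizes the risk. The functions $\lambda(t)$ and*
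$$m(t)=R(\lambda(t),t)$$
*are real analytic for $t>0$. Moreover, $0\le m(t)<t$, and $\lambda(t)\to0$ as $t\to0$.*

**Proof:** Put $k(y)=\mathrm P(V>-y)+\mathrm P(V<y)$ and
$$M(x)=e^{x^2/2t}\,\mathrm E[1+\Phi_t(-V-x)-\Phi_t(x-V)]=\int_{\mathbb R}k(y)\phi_t(y)e^{-xy/t}\,dy .$$
Equation (2) says that $R_x=2te^{-x^2/2t}M'(x)$. We have $M''>0$, and $M'(0)<0$ because $U(0,t)>0$. Since $F(0)<1$, the function $k$ is positive on an interval of negative numbers, so $M(x)\to\infty$ as $x\to\infty$. This proves the statements about the zero and gives $m(t)<R(0,t)=t$. Analyticity follows from the implicit function theorem.

For small fixed $x>0$ we have $\limsup_{t\to0}U(x,t)\le xF(x)<x$. Hence $\lambda(t)<x$ for small $t$. □

We call $\lambda(t)$ the *minimum risk threshold* and $m(t)$ the *minimum risk*, and we put $\lambda(0)=0$. By (4), the threshold is the unique solution of
$$U(\lambda,t)=\lambda. \tag{5}$$

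## 3 Recovering the distribution from the threshold

### 3.1 An inversion formula

Let $B$ be a standard Brownian motion starting at zero.

**Theorem 1** *Fix $t>0$ and let $T=\inf\{q\in[0,t]:|B_q|\ge\lambda(t-q)\}$. Then*
$$\mathrm E\,e^{-V^2/2t}=\frac{\mathrm E|B_T|}{\mathrm E|B_t|}. \tag{6}$$
*For any two distributions,*
$$|L_1(1/t)-L_2(1/t)|\le\sqrt{\frac\pi{2t}}\;\sup_{0<t'\le t}|\lambda_1(t')-\lambda_2(t')|. \tag{7}$$

**Proof:** By (1) and (3),
$$U(0,t)=\sqrt{2t/\pi}\;L(1/t)=\mathrm E|B_t|\cdot L(1/t). \tag{8}$$
The process $U(B_q,t-q)$, $0\le q<t$, is the conditional expectation of $|B_t|F(|B_t|)$ given the past up to time $q$. It is thus a continuous, uniformly integrable martingale. Almost surely $B_t\ne0$, and so $T<t$. By (5) and evenness, $U(B_T,t-T)=|B_T|$. Optional stopping gives (6).

For (7), stop at $T=\min(T_1,T_2)$ and evaluate all functions at $t'=t-T$. Suppose that $|B_T|=\lambda_1\le\lambda_2$. Lemmas 2 and 3 give
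$$U_1(\lambda_1)=\lambda_1\le U_2(\lambda_1)\le U_2(\lambda_2)=\lambda_2.$$
The other case is symmetric. Hence $|U_1-U_2|\le|\lambda_1-\lambda_2|$ at the stopping point. Optional stopping and (8) finish the proof. □

Stopping a solution of the heat equation at a moving boundary is a standard device; see [9]. Since $\lambda$ is analytic, we obtain:

**Corollary 1** *If $\lambda_1=\lambda_2$ on a set with a limit point in $(0,\infty)$, then $F_1=F_2$.*

### 3.2 An example

The BayesShrink rule [3] uses the threshold $\sigma^2/\sigma_v$, where $\sigma_v$ is the standard deviation of the noise-free coefficients. It was proposed as a numerical approximation for generalized Gaussian priors. Quadratic dependence on $\sigma$ also appears in the limit of heavy noise [7]. We can now say when such a rule is exact.

**Theorem 2** *Let $b>0$. Then $\lambda(t)=bt$ for all $t$ if and only if $F(y)=\tanh by$. This is the distribution of $|v|$ when $v$ has the logistic density $\frac b2\cosh^{-2}(bv)$. For this prior, the minimum risk threshold at every noise level is*
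$$\lambda=\frac{\pi}{\sqrt{12}}\,\frac{\sigma^2}{\sigma_v}\approx0.907\,\frac{\sigma^2}{\sigma_v}.$$

**Proof:** For $F(y)=\tanh by$, Equation (3) gives
$$U(bt,t)=\sqrt{\frac2{\pi t}}\,e^{-b^2t/2}\int_0^\infty y\sinh(by)\,e^{-y^2/2t}\,dy=\int_{\mathbb R}y\,\phi_t(bt-y)\,dy=bt.$$
So $\lambda(t)=bt$ by (5). The converse is Corollary 1. The logistic variance is $\pi^2/(12b^2)$. □

### 3.3 Why does one number per noise level suffice?

An optimal tuning parameter need not be this informative. The best linear shrinkage factor is $\mathrm EV^2/(\mathrm EV^2+t)$, and it reveals only the second moment.

For soft thresholding, consider the region $0<x<\lambda(t)$. The risk solves the heat equation there. It equals $t$ on the left boundary and has zero slope on the right boundary. The region closes to a point at $t=0$, so no initial data are needed. The curve $\lambda$ therefore fixes the risk inside the region, and analyticity in $x$ fixes it everywhere.

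## 4 Recovering the distribution from the minimum risk

If only $m(t)$ is given, the right boundary of this region is unknown. We therefore take the value of the risk as the independent variable. This hodograph transformation and the doubling of variables below are standard tools for parabolic equations.

**Theorem 3** *For any two distributions and any $t>0$,*
$$|L_1(1/t)^2-L_2(1/t)^2|\le\frac4t\,\sup_{0<t'\le t}|m_1(t')-m_2(t')|. \tag{9}$$
*Consequently, if $m_1=m_2$ on a set with a limit point in $(0,\infty)$, then $F_1=F_2$.*

**Proof:** Fix $t_0$, put $d=\sup_{t\le t_0}|m_1-m_2|\le t_0$, and take $\delta>d$. For $x\le0$, Lemmas 1 and 2 give $R_x\le2x$ and $R_t=1-U_x\ge1$. In particular,
$$R(x',t)-R(x,t)\ge(x-x')^2\qquad(x'\le x\le0). \tag{10}$$
On $(-\infty,\lambda(t)]$ the risk decreases from $\infty$ to $m(t)$. For $t\le t_0$ and $u\ge m_2(t)$ we can thus define $X_i(u,t)\le\lambda_i(t)$ by
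$$R_1(X_1,t)=u+\delta,\qquad R_2(X_2,t)=u .$$
Both functions are continuous. They are smooth, except for $X_2$ at $u=m_2(t)$. Implicit differentiation gives
$$X_u=\frac1{R_x},\qquad X_t=\frac{X_{uu}}{2X_u^2}. \tag{11}$$
Also $X_2(t,t)=0$ and $X_1(t,t)<0$.

We claim that $\Delta=X_1-X_2$ is non-decreasing in $u$ on $[m_2(t),t]$. Otherwise, for some $\varepsilon>0$, the function
$$J=\Delta(u,t)-\Delta(u',t)-\varepsilon t$$
has a positive supremum over $m_2(t)\le u\le u'\le t\le t_0$.

For $t<\delta$ we have $X_1<0$. Since $X_2$ decreases in $u$, (10) then gives
$$J\le X_1(u,t)-X_1(u',t)\le\sqrt t .$$
So the supremum is attained at a point with $t>0$ and $u<u'$. At this point $u>m_2(t)$, because $\Delta_u\to+\infty$ as $u\downarrow m_2(t)$. Thus $\Delta(\cdot,t)$ has a local maximum at $u$, where $X_{1,u}=X_{2,u}$ and $\Delta_{uu}\le0$. By (11), $\Delta_t(u,t)\le0$.

If $u'<t$, the same argument gives $\Delta_t(u',t)\ge0$. If $u'=t$, we let $u'$ move with $t$ and use
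$$\frac d{dt}\Delta(t,t)=\frac d{dt}X_1(t,t)=\frac{1-R_{1,t}}{R_{1,x}}\ge0 .$$
In both cases $dJ/dt\le-\varepsilon$. A small decrease of $t$ stays in the domain and increases $J$. This contradiction proves the claim.

Now take $u=t=t_0$ and $x_1=X_1(t_0,t_0)$. The claim and (11) give $|R_{2,x}(0)|\le|R_{1,x}(x_1)|$. By (10), $x_1^2\le\delta$. With Lemma 2 we find
$$R_{2,x}(0)^2-R_{1,x}(0)^2\le\int_{x_1}^0 2R_{1,xx}\,(-R_{1,x})\,dx\le4\delta\left(1+\sqrt{1+\delta/t_0}\right).$$
By (8), $R_x(0,t)^2=(8t/\pi)L(1/t)^2$. Let $\delta\downarrow d$, use $\pi(1+\sqrt2)/2<4$, and exchange the two distributions. This gives (9). The last statement follows because $m$ is analytic and $L>0$ on $(0,\infty)$. □

This theorem has a consequence for compressed sensing. With Gaussian measurements at sampling ratio $\kappa$ and noise variance $\sigma^2$, the limiting error $e$ of optimally tuned soft-threshold approximate message passing solves $e=m(\sigma^2+e/\kappa)$ [10, Section 4]. Suppose that two distributions share a solution for every $\sigma$ in an interval. Then $m_1=m_2$ at uncountably many points, because $\sigma^2=t-m(t)/\kappa$ at $t=\sigma^2+e/\kappa$. So this error curve determines $F$ as well.

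## 5 Beyond a continuum of noise levels

### 5.1 Motivation

Averaging $n$ recordings of the same signal gives noise variance $\sigma^2/n$. Unlike the refinement of the sampling grid in [8], this leaves $F$ fixed. By scaling we take $\sigma=1$. Suppose that $\lambda(1/n)$ or $m(1/n)$ is known for $n$ in a set $\mathcal N$ of positive integers. These noise levels accumulate only at zero, where $\lambda$ and $m$ need not be analytic. We ask which sets $\mathcal N$ suffice.

**Definition 1** *Let $N_k=\#(\mathcal N\cap[2^k,2^{k+1}))$. The set $\mathcal N$ is regular if $N_k$ is non-decreasing from some index on.*

Arithmetic progressions, the primes, the squares and the powers of two are all regular.

### 5.2 Intermediate results

We first continue $\lambda$ and $m$ to the sector $\Sigma_\rho=\{|s|>\rho,\ |\arg s|<\pi/4\}$, where $s=1/t$. The constants $C$ and $\rho$ may depend on the distributions.

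**Lemma 4** *For large $\rho$, the functions $\tau(s)=\sqrt s\,\lambda(1/s)$ and $s\,m(1/s)$ have bounded holomorphic extensions to $\Sigma_\rho$, and $|\tau(s)|\le C\,L(\operatorname{Re}s)$. Each has a limit at infinity, which is a strictly monotone function of $p=F(0)$.*

**Proof:** Put
$$H(z,s)=\frac{\sqrt s}2R_x\Big(\frac z{\sqrt s},\frac1s\Big)=z-s\sqrt{\frac2\pi}\,e^{-z^2/2}\int_0^\infty yF(y)\cosh(z\sqrt s\,y)\,e^{-sy^2/2}\,dy. \tag{12}$$
This is holomorphic for $z\in\mathbb C$ and $\operatorname{Re}s>0$. With the constant $p$ in place of $F$, it equals $h(z)=z-pA(z)$, where $A$ is the entire extension of $\mathrm E|z+Z|$. Substitute $y=q/\sqrt{|s|}$ in the term with $F-p$. Dominated convergence shows that $H(\cdot,s)\to h$ locally uniformly as $s\to\infty$ in the sector.

On the real line $A>0$ and $h'\ge1-p$. So $h$ has one real zero $\tau_p\ge0$, which is simple and strictly increasing in $p$. Take a small disc around $\tau_p$, of radius at most one. For large $|s|$, the derivative $H_z$ is close to $h'(\tau_p)$ on this disc, and hence
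$$|z-z'|\le C\,|H(z,s)-H(z',s)| \tag{13}$$
there. By Rouché's theorem, $H(\cdot,s)$ has exactly one zero in the disc. This zero is holomorphic in $s$ and tends to $\tau_p$. It is real for real $s$, so it equals $\tau(s)$ by Lemma 3.

The formula
$$s\,m(1/s)=1+2\int_0^{\tau(s)}H(z,s)\,dz \tag{14}$$
extends the minimum risk. Its limit is $1+2\int_0^{\tau_p}h$. The derivative of this limit in $p$ is $-2\int_0^{\tau_p}A$, which is negative for $p>0$.

Finally, $|\tau(s)|\le C|L(s)|\le CL(\operatorname{Re}s)$. For $p>0$ the first inequality holds because $L(s)\to p$. For $p=0$ it follows from (13), since $\tau_0=0$ and $H(0,s)=-\sqrt{2/\pi}\,L(s)$. □

The next lemma reverses (7) and (9), up to a subexponential factor.

**Lemma 5** *Suppose $F_1(0)=F_2(0)$, and let $\Gamma(s)$ be the maximum of $|L_1-L_2|$ on the disc with center $s$ and radius $\sqrt{|s|}$. For large $\rho$ and $s\in\Sigma_\rho$,*
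$$|\lambda_1(1/s)-\lambda_2(1/s)|\le e^{C\sqrt{|s|}}\,\Gamma(s),$$
$$|m_1(1/s)-m_2(1/s)|\le e^{C\sqrt{|s|}}\,\Gamma(s)\,(L_1+L_2)(\operatorname{Re}s).$$

**Proof:** Let $K(s)=(L_1(s)-L_2(s))/s$. Expanding the hyperbolic cosine in (12) and using (1) gives
$$H_2-H_1=s\sqrt{\frac2\pi}\,e^{-z^2/2}\sum_{j\ge0}\frac{(-2z^2s)^j}{(2j)!}\,K^{(j)}(s).$$
Cauchy's estimate yields $|K^{(j)}(s)|\le C\,j!\,|s|^{-1-j/2}\,\Gamma(s)$. Since $2^jj!/(2j)!\le1/j!$, we get
$$\Omega:=\max_{|z|\le\tau_p+1}|H_1-H_2|\le e^{C\sqrt{|s|}}\,\Gamma(s).$$
By (13), $|\tau_1-\tau_2|\le C|H_2(\tau_1,s)|\le C\Omega$. This is the first bound. By (14),
$$s\,(m_1-m_2)=2\int_0^{\tau_1}(H_1-H_2)\,dz+2\int_{\tau_2}^{\tau_1}H_2\,dz .$$
The modulus is at most $2|\tau_1|\Omega+C|\tau_1-\tau_2|^2\le C(|\tau_1|+|\tau_2|)\Omega$. Lemma 4 now gives the second bound. □

Boundedness in a sector is too weak to control the zeros of $\lambda_1-\lambda_2$ as we need. But $L_1-L_2$ is bounded in a half-plane. On each dyadic scale such a function is close to an exponential, with summable errors.

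**Lemma 6** *Let $f\not\equiv0$ be holomorphic with $|f|\le1$ on $\operatorname{Re}s>0$. There are numbers $a_k,\varepsilon_k\ge0$, $k\geq0$, with $\sum\varepsilon_k<\infty$, such that:*

1. $|a_{k+1}-a_k|\le\varepsilon_k$.
2. $\log|f(s)|\le-a_k\operatorname{Re}s+\varepsilon_k2^k$ *for* $\operatorname{Re}s>0$, $|s|\le2^{k+2}$.
3. *The mean of $\log|f(s)|+a_ks$ over $[2^k,2^{k+1}]$ is at least $-\varepsilon_k2^k$.*

**Proof:** The Blaschke factorization and the Poisson representation of non-negative harmonic functions [5] give
$$-\log|f(s)|=a\operatorname{Re}s+\int P(s,\zeta)\,\nu(d\zeta).$$
Here $a\ge0$, and $\nu$ is a positive measure on $\operatorname{Re}\zeta\ge0$ with $\int(1+|\zeta|^2)^{-1}d\nu<\infty$. Each zero $\zeta$ of $f$ contributes mass $2\operatorname{Re}\zeta$. The kernel is
$$P(s,\zeta)=\frac1{2\operatorname{Re}\zeta}\log\left|\frac{s+\bar\zeta}{s-\zeta}\right|,$$
with limiting value $\operatorname{Re}s/|s-\zeta|^2$ on the imaginary axis. From $|s+\bar\zeta|^2=|s-\zeta|^2+4\operatorname{Re}s\operatorname{Re}\zeta$ we get
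$$\frac{\operatorname{Re}s}{|s+\bar\zeta|^2}\le P(s,\zeta)\le\frac{\operatorname{Re}s}{|s-\zeta|^2}. \tag{15}$$
Define
$$a_k=a+\int_{|\zeta|>2^{k+3}}|\zeta|^{-2}\,d\nu,\qquad \varepsilon_k=C\int\min\big(2^k|\zeta|^{-3},4^{-k}\big)\,d\nu .$$
The minima sum over $k$ to $O((1+|\zeta|^2)^{-1})$, so $\sum\varepsilon_k<\infty$. Statement 1 holds for large $C$.

For $|\zeta|>2^{k+3}$ and $|s|\le2^{k+2}$, (15) gives $P=|\zeta|^{-2}\operatorname{Re}s+O(4^k|\zeta|^{-3})$. Since $P\ge0$ for the remaining $\zeta$, statement 2 follows.

For statement 3 we also need the mean of $P(\cdot,\zeta)$ over $[2^k,2^{k+1}]$ to be $O(2^{-k})$ when $|\zeta|\le2^{k+3}$. By homogeneity we may take $k=0$. If $\operatorname{Re}\zeta\le1/2$, then $P\le8$ by (15). Otherwise $P\le\log(10/|s-\zeta|)$, whose integral over $[1,2]$ is uniformly bounded. □

### 5.3 Sets that determine the distribution

**Proposition 1** *Let $\mathcal N$ be regular with $\sum_{n\in\mathcal N}1/n=\infty$. If $\lambda_1(1/n)=\lambda_2(1/n)$ for all $n\in\mathcal N$, or if $m_1(1/n)=m_2(1/n)$ for all $n\in\mathcal N$, then $F_1=F_2$.*

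**Proof:** Suppose $F_1\ne F_2$. The limits in Lemma 4 show that $F_1(0)=F_2(0)$, so Lemma 5 applies.

In the first case, put $G(s)=\lambda_1(1/s)-\lambda_2(1/s)$ and $f=(L_1-L_2)/2$, and take $a_k,\varepsilon_k$ from Lemma 6. In the second case, put $G(s)=m_1(1/s)-m_2(1/s)$ and $f=(L_1^2-L_2^2)/4$. Apply Lemma 6 to the two factors $(L_1\pm L_2)/2$, and add the resulting sequences.

In both cases $G$ vanishes on $\mathcal N$ and $(a_k)$ is bounded. By (7) or (9),
$$|f(s)|\le Cs\sup_{s'\ge s}|G(s')|\qquad(s\ge1). \tag{16}$$

Let $D_k$ be the closed disc with center $\frac32 2^k$ and radius $2^k$. It lies in $\Sigma_\rho$ for large $k$. Add a large multiple of $2^{-k/2}$ to $\varepsilon_k$. The sequence is then positive and still summable. For large $k$, Lemmas 4 and 5 and statement 2 of Lemma 6 give
$$|G(s)|\le1,\qquad |G(s)e^{a_ks}|\le e^{\varepsilon_k2^k}\qquad(s\in D_k). \tag{17}$$
Statement 3 and (16) give a point $s_k\in[2^k,2^{k+1}]$ with
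$$\sup_{s\ge s_k}|G(s)|\ge\exp(-a_ks_k-\varepsilon_k2^k). \tag{18}$$

We show that the zeros of $G$ contradict (18). The interval $[2^j,2^{j+1}]$ lies in the disc concentric with $D_j$ and of half its radius. On this interval, each of the $N_j$ Blaschke factors for $D_j$ has modulus at most $4/5$. Apply the maximum principle to both functions in (17), after dividing out these factors. With $c=\log(5/4)$, we get for large $j$
$$-\log|G(s)|\ge cN_j+\max(0,\;a_js-\varepsilon_j2^j),\qquad s\in[2^j,2^{j+1}].$$
If $j\ge k$ and $s\ge s_k$, we may multiply the maximum by $s_k/s\le1$. Statement 1 of Lemma 6 then gives
$$-\log|G(s)|\ge cN_j+(a_j-\varepsilon_j)s_k\ge a_ks_k+cN_j-2^{k+1}\sum_{i=k}^j\varepsilon_i. \tag{19}$$

The partial sums of $\sum_i(c\,2^{-i}N_i-8\varepsilon_i)$ tend to $+\infty$. Beyond any given index they attain their minimum for a last time. Hence there are arbitrarily large $k$ with
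$$8\sum_{i=k}^j\varepsilon_i<c\sum_{i=k}^j2^{-i}N_i\le c\,2^{1-k}N_j\qquad\text{for all }j\ge k .$$
The last inequality uses regularity. For such a $k$, (19) yields
$$-\log|G(s)|\ge a_ks_k+2^{k+1}\varepsilon_k\qquad\text{for all }s\ge s_k.$$
This contradicts (18). □

### 5.4 Sets that do not determine the distribution

We use two classical theorems, due to Müntz, Clarkson, Erdős and Schwartz; see [11] and [2, Chapter 4]. Let $n$ range over a set of positive integers with $\sum1/n<\infty$.

- **(M)** The functions $e^{-nq}$ do not span a dense subspace of $L^2(I)$ for any bounded interval $I$ of positive length.
- **(S)** Every $g$ in their closed span in $L^2(0,\infty)$ satisfies $\|g\|_{L^2(0,\infty)}\le C\|g\|_{L^2(0,1)}$.

**Proposition 2** *If $\sum_{n\in\mathcal N}1/n<\infty$, then there are two different distributions with the same $\lambda(1/n)$ for all $n\in\mathcal N$. There are also two with the same $m(1/n)$ for all $n\in\mathcal N$.*

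**Proof:** We perturb the distribution $\tanh y$ of Theorem 2. A hat denotes the Laplace transform. Let $\beta$ be the cubic B-spline on $[1,5]$, so that
$$\hat\beta(s)=e^{-s}(1-e^{-s})^4s^{-4}.$$
For $\psi\in L^2(0,1)$ put $\Psi=\beta*\psi$. This function is supported in $[1,6]$ and has four derivatives in $L^2(\mathbb R)$, with norms $O(\|\psi\|)$.

*The threshold.* By (M), there is a small real $\psi\ne0$ with $\hat\psi=0$ on $\mathcal N$. Then
$$F(y)=\tanh y+\Psi(y^2/2)/\cosh y$$
is a distribution function. By (3), the perturbation changes $U(1/n,1/n)$ by a multiple of $\hat\Psi(n)=0$. So $\lambda(1/n)=1/n$ for both distributions.

*The minimum risk.* This condition is nonlinear in $F$, and we use the implicit function theorem. Let $D$ be the odd function with $D(y)=y\Psi(y^2/2)/\sinh y$ for $y>0$. For small real $\psi$,
$$F_\psi(y)=\tanh y+D'(y)/(2y)$$
is a distribution function, and different $\psi$ give different $F_\psi$. The perturbation adds $D$ to $W$ in (4). That formula also defines $R_\psi$ for complex $\psi$.

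Put $Q_\psi(\xi,s)=s^2R_\psi(\xi/s,1/s)$. It is holomorphic for $\xi\in\mathbb C$ and $\operatorname{Re}s>0$. Rotating the path in (3) to $y=q/\sqrt s$ gives
$$\partial_\xi Q_0=2\xi-2\sqrt{\frac2\pi}\,e^{-\xi^2/2s}\int_0^\infty q\sqrt s\,\tanh\frac q{\sqrt s}\,\cosh\frac{\xi q}{\sqrt s}\;e^{-q^2/2}\,dq .$$
The rotation is allowed because $\tanh z$ is holomorphic and $O(|z|)$ for $|\arg z|\le\pi/4$. As $s\to\infty$ in the half-plane, this expression tends to $2\xi-2$, locally uniformly in $\xi$. It vanishes at $\xi=1$ by Theorem 2 and analytic continuation. Choose an integer $\rho\ge1$ such that
$$|\partial_\xi^2Q_0-2|\le1\qquad(|\xi-1|\le1,\ \operatorname{Re}s>\rho).$$

Next, (4) gives
$$Q_0-Q_\psi=\sqrt{\frac2\pi}\,s^{5/2}e^{-\xi^2/2s}\int_1^6\Psi(q)\,\frac{\sinh(\xi\sqrt{2q})}{\sinh\sqrt{2q}}\;e^{-sq}\,dq .$$
Let $\gamma(s)=\sqrt{2/\pi}\,s^{5/2}e^{-1/(2s)}\hat\beta(s)$. For $\operatorname{Re}s>\rho$, its modulus lies between positive multiples of $|s|^{-3/2}e^{-\operatorname{Re}s}$. At $\xi=1$ the difference $Q_0-Q_\psi$ equals $\gamma\hat\psi$. Four partial integrations bound it by $C\|\psi\|\,|\gamma|$ for $|\xi-1|\le2$.

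For small $\|\psi\|$, Cauchy's estimate and Rouché's theorem give a unique critical point $\xi_\psi(s)$ of $Q_\psi(\cdot,s)$ in $|\xi-1|<1$. It is holomorphic in $s$ and $\psi$, and $|\xi_\psi-1|\le C\|\psi\|\,|\gamma|$. By Taylor's formula,
$$\mathcal G_\psi(s):=\frac{Q_0(1,s)-Q_\psi(\xi_\psi(s),s)}{\gamma(s)}=\hat\psi(s)+O\big(\|\psi\|^2|\gamma(s)|\big). \tag{20}$$
For real $s$ and $\psi$ the critical point is real. By Lemma 3 we then have
$$\gamma(s)\,\mathcal G_\psi(s)=s^2\big(m_0(1/s)-m_\psi(1/s)\big).$$

By (20), $\psi\mapsto\mathcal G_\psi$ maps a small ball boundedly into the Hardy space $H^2(\operatorname{Re}s>\rho)$. It is holomorphic, because it is bounded and its point evaluations are holomorphic. The Paley–Wiener theorem gives
$$\mathcal G_\psi(s)=\int_0^\infty g_\psi(q)e^{-(s-\rho)q}\,dq,\qquad g_\psi\in L^2(0,\infty).$$
We now restrict to real $\psi$, for which $g_\psi$ is real. Let $\Pi$ be the orthogonal projection onto the closed span $\mathcal E$ of the functions $e^{-(n-\rho)q}$ with $n\in\mathcal N$, $n>\rho$. Then $\Pi g_\psi=0$ means that $m_\psi(1/n)=m_0(1/n)$ for all these $n$.

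By (20), the derivative of $\psi\mapsto\Pi g_\psi$ at zero is $\psi\mapsto\Pi(e^{-\rho q}\psi)$. Its adjoint sends $g\in\mathcal E$ to $e^{-\rho q}g|_{(0,1)}$, and is bounded below by (S). So the derivative maps onto $\mathcal E$. Its kernel is infinite dimensional, by (M) applied to disjoint subintervals of $(0,1)$. By the implicit function theorem, the small solutions of $\Pi g_\psi=0$ form an infinite dimensional manifold.

There remain finitely many values $m_\psi(1/n)$ with $n\le\rho$. They are continuous in $\psi$ by (4). The manifold contains spheres of every finite dimension. By the Borsuk–Ulam theorem, two different points of it share these remaining values too. □

Propositions 1 and 2 together give the main result.

**Theorem 4** *Let $\sigma>0$, and let $\mathcal N$ be a regular set of positive integers. The following statements are equivalent:*

1. *The minimum risk thresholds $\lambda(\sigma^2/n)$, $n\in\mathcal N$, determine every distribution $F$.*
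2. *The minimum risks $m(\sigma^2/n)$, $n\in\mathcal N$, determine every distribution $F$.*
3. $\sum_{n\in\mathcal N}1/n=\infty$.

For instance, a distribution with $\lambda(1/n)=1/n$ at all primes must be $\tanh y$. The same equality at all squares, or at all powers of two, does not force this.

## 6 Conclusion

Both the location and the value of the minimum of the soft-threshold risk, as functions of the noise level, determine the distribution of the coefficient magnitudes. A threshold proportional to the noise variance is exactly optimal for logistic magnitudes and for no others. Along a regular sequence of sample sizes, uniqueness holds precisely under the Müntz condition.

Proposition 2 needs no regularity, and Proposition 1 extends to every set that contains a regular set with divergent sum. We have not decided the remaining irregular sets. All results concern exact thresholds and risks, not estimates of them from data.
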